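# On the loss of efficiency in a two-bundle model economy with changing sellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the De Martino–Marsili economy, a batch Minority Game, with two Gaussian bundles per consumer, logit choice and undiscounted scores. A fixed set of stalls, making up any positive fraction of the market, passes to new sellers at memoryless random times. For any fixed number $n\ge2$ of consumers per seller and all large populations, we prove a dichotomy for every price rule that cannot foresee the changes. Either the predictable excess demand stays above a constant on average, or cumulated prices are exponentially large in the number of changes. The constants do not depend on the size of the economy, on the learning rate, or on how rare the changes are. For linear prices and small learning rates, it follows that the efficient phase $n>n_c$ disappears. It is recovered, in the limit of rare changes, if consumers erase their scores at each change. The proof is an entropy balance.

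## 1. Introduction

A decentralized market is expected to spread demand evenly over its sellers, and to do so with moderate prices. It must also keep doing so while its participants come and go. Solvable models usually set this last requirement aside and freeze the participants, on the grounds that learning is fast and turnover is slow. Their conclusions apply to an open market only if slow turnover really is a small perturbation.

De Martino and Marsili [1] considered $N$ consumers who learn which of their bundles of goods to buy from $P$ fixed sellers. With two bundles each, their mean-field theory predicts that the average demand becomes uniform once $n=N/P$ exceeds $n_c=2.9638\ldots$. This efficient phase is the symmetric phase of the Minority Game [2,3]. It persists under logit choice [4,5], where slow learning also removes its large fluctuations. The conclusions of [1] point to finite learning rates and to a dynamic supply side as the next things to understand.

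The robustness of the efficient phase has been examined for modified learning rules [6] and for discounted scores [7], with fixed disorder. Simulations of related games show good adaptation to changing capacities [8]. Lykouris, Syrgkanis and Tardos [9] proved welfare guarantees under turnover of players, for learning algorithms designed to track change. It is also well known that learners with undiscounted scores can be slow to follow an externally imposed change of costs [10]. That observation does not settle the question in a market. There the costs are prices, the scores need not move once the market has cleared, and each consumer's own effect on prices pulls her scores back.

Here we show that slow turnover of sellers is a singular perturbation. We take two Gaussian bundles per consumer, logit choice and undiscounted scores, and let a fixed positive fraction of the stalls change hands at memoryless random times. At every $n\ge2$, keeping this market close to clearing requires exponentially growing prices, however rare the changes are and however the sellers coordinate (Theorem 1). With the linear prices of [1] and slow learning, the economy is therefore inefficient at every such $n$ (Theorem 2). We know of no earlier statement of this effect, rigorous or heuristic.

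The mechanism is the following. The excess demand at a new seller has a part that consumers cannot influence, of variance $1$, and a part that they can, of variance smaller than $1$. To clear the market they must overwrite the second part with minus the first. More entropy is thus written than erased. The surplus accumulates in the components of the scores that current prices cannot change, which are the conserved quantities identified in [5]. To turn this into a proof we use the parametrization of monotone graphs due to Minty and Spingarn [11,12], an entropy inequality of Aishwarya and Li [13], and Kaufman's energy method for random projections [14].

## 2. Model definitions

Consumer $i$ has two bundles. The quantities $q^\mu_{i1},q^\mu_{i2}$ that they require from seller $\mu$ are independent Gaussians of mean $\bar q$ and variance one. They replace the zero–one quantities of [1]. As in [1], the threshold for the demand per consumer is its expectation $\bar q$. Set
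$$A_{\mu i}=\frac{q^\mu_{i1}-q^\mu_{i2}}{\sqrt{2N}},\qquad b_\mu=\frac1{\sqrt{2N}}\sum_i\,(q^\mu_{i1}+q^\mu_{i2}-2\bar q).$$
These are independent centered Gaussians, of variances $1/N$ and $1$.

On day $t$ consumer $i$ has a preference $p_i(t)$, proportional to the difference between the scores of her bundles, and makes a choice $s_i(t)=\pm1$. Given the past, the choices are independent. A day consists of the three steps
$$\mathbb E[s_i(t)\mid\text{past}]=\tanh p_i(t),\qquad d(t)=As(t)+b,\qquad p(t+1)=p(t)-\Gamma A^{\mathsf T}\pi(t).\tag{1}$$
Here $d(t)$ is the excess demand in units of $\sqrt{N/2}$, $\Gamma>0$ is the learning rate, and $\pi(t)\in\mathbb R^P$ gives the prices, measured from their reference level. The initial vector $p(0)$ is deterministic.

Of the $P$ stalls, $P_*=P-K$ belong to permanent sellers; $P_*=0$ is allowed. After each day an independent coin is tossed. With probability $1/T$ the *season* ends, and the other $K$ stalls pass to new sellers, whose rows of $(A,b)$ are drawn afresh. Consumers keep their preferences. Throughout, we fix $\beta>0$ and assume
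$$\beta N\le K\le P\le N/2,\qquad T\ge2.\tag{2}$$
This covers every fixed $n\ge2$ and every fixed positive value of $K/P$.

A *price rule* is any way of choosing $\pi(t)$ from the present and past sellers' data, the history up to and including $s(t)$, and private randomness. It has no access to future coins or future sellers. The rule of [1] is the *linear rule* $\pi(t)=d(t)$.

For a vector of any dimension, $|x|$ is the Euclidean norm and $\|x\|=|x|/\sqrt N$. For matrices, $\|\cdot\|$ is the operator norm. Let $\hat d(t)=A\tanh p(t)+b$ be the predictable part of the excess demand. Let $T_k$ be the length of season $k$, and $\bar d_k$ the average of $d(t)$ over that season. With $t$ running over the first $J$ seasons, define
$$\hat H_J=\frac1{JT}\,\mathbb E\sum_t\|\hat d(t)\|^2,\qquad H_J=\frac1{JT}\,\mathbb E\sum_{k\le J}T_k\|\bar d_k\|^2,\qquad \mathcal P_J=\sum_t\|\pi(t)\|.$$
Up to normalization, $H_J$ is the order parameter $H$ of [1], measured season by season.

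Constants $c,C,c_1,\dots$ are positive and depend only on $\beta$.

**Theorem 1.** *Assume (2) and $N\ge N_0(\beta)$. For every $\Gamma>0$, every $p(0)$, every price rule and every $J\ge J_0(\beta,\|p(0)\|)$,*
$$\hat H_J\ge c\qquad\text{or}\qquad \mathbb E\log(1+\Gamma\mathcal P_J)\ge cJ .$$
*In particular, $\liminf_J\hat H_J\ge c$ whenever $\mathbb E\,\mathcal P_J$ grows subexponentially.*

**Theorem 2.** *Assume (2), $N\ge N_0(\beta)$ and $0<\Gamma\le\Gamma_0(\beta)$. Under the linear rule, for every $p(0)$,*
$$\liminf_{J\to\infty}H_J\ge c .$$

The content of both theorems is that $c$ does not depend on $T$, $\Gamma$ or $N$. A transient of bounded length at the start of each season would contribute only $O(1/T)$. That is indeed the size of $H_J$ when consumers forget.

**Proposition 3.** *Let $N/P\to n>n_c$. If the linear rule is used and $p$ is reset to $0$ at the start of every season, then $\limsup_{N\to\infty}H_J\le C(1+1/\Gamma)/T$ for every $J$.*

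## 3. A change of season: the spread of preferences

Write $(A_*,b_*)$ for the permanent rows and $(A_k,b_k)$ for the other rows in season $k$. Let $\mathcal F_k$ be the history up to the end of season $k$. Let $p_k$ be the preferences at that moment, and $m_k=\tanh p_k$. Sections 3 and 4 use only two properties of the dynamics: $(A_k,b_k)$ is independent of $\mathcal F_{k-1}$, and
$$p_k=p_{k-1}+A_*^{\mathsf T}z_k+A_k^{\mathsf T}v_k\tag{3}$$
for some $\mathcal F_k$-measurable $z_k,v_k$. Put $r_k=\|A_k^{\mathsf T}v_k\|$. Season $k$ is *$\delta$-clearing* if $\|Am_k+b\|\le\delta$, where $(A,b)$ describes all its $P$ sellers.

We need three small-ball estimates.

**(G1)** If an $a\times a'$ matrix, $a\le a'\le N$, has independent $\mathcal N(0,1/N)$ entries and $j=a'-a+1$, then $\mathbb P(\sigma_{\min}\le\eta)\le(e\eta N/j)^j$. See [15, Proposition A.3]; the case $a=1$ follows from (G2).

**(G2)** A standard Gaussian vector lies within $\|\cdot\|$-distance $\eta$ of a given affine subspace of codimension $j\le N$ with probability at most $(e\eta N/j)^j$. This follows by bounding the density by its maximum.

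**(G3)** Let $\Pi_k$ be the orthogonal projection onto the row space of $A_k$, and $\Pi_k^\perp=1-\Pi_k$. For fixed $u\neq0$, we have $\mathbb P(|\Pi_k^\perp u|\le\eta|u|)\le(2\eta)^{N-K}$. Indeed, $|\Pi_k^\perp u|^2/|u|^2$ has the law $\mathrm{Beta}(\frac{N-K}2,\frac K2)$, whose distribution function at $\eta^2$ is at most $2^{N/2}\eta^{N-K}$.

We also use the standard fact that the singular values of $A_*$ and $A_k$ lie in $[1/4,2]$ with probability $1-o(1)$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the history.

Let $\ell=\lfloor K/4\rfloor$, and write $u_I$ for the restriction of a vector to a set $I$ of consumers. Call the permanent sellers *regular* if $\|A_*\|\le2$ and
$$\|(A_*^{\mathsf T}z)_I\|\ge\eta_0\|z\|\qquad\text{for all }z\text{ and all }|I|\ge P_*+\ell .\tag{4}$$
By (G1) and a union bound over at most $2^N$ sets, this has probability $1-o(1)$ for a suitable $\eta_0(\beta)>0$. Until the end of Section 4 we fix regular permanent sellers.

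For $|I|\ge P_*+\ell$, let $V_I$ be the space of vectors supported on $I$ and annihilated by $A_*$. By (4), it has dimension $|I|-P_*$, and every $u\in\mathbb R^N$ satisfies
$$\min_{w\in V_I}\|u-w\|\le C\big(\|u_{I^c}\|+\|A_*u\|\big).\tag{5}$$

Define the *spread* of a preference vector by
$$\rho(p)=1+\min_{z,\ |I|=P+\ell}\|(p+A_*^{\mathsf T}z)_I\|,\qquad \rho_k=\rho(p_k).$$
It is large when the permanent sellers cannot make $P+\ell$ consumers nearly indifferent. By (3), $|\rho_k-\rho_{k-1}|\le r_k$. We first show that the spread cannot collapse in one season.

**Lemma 4.** *There are $\mathcal F_k$-measurable variables $Y_k>0$ and a constant $c_0\le1$ such that*
$$\rho_k\ge Y_kr_k,\qquad \rho_k\ge\frac{\rho_{k-1}}{1+1/Y_k},$$
*with $\mathbb P(Y_k<c_0\mid\mathcal F_{k-1})=o(1)$ and $\mathbb E[\log^2(1+1/Y_k)\mid\mathcal F_{k-1}]\le C$.*

*Proof.* Condition on $\mathcal F_{k-1}$. For each $I$ of size $P+\ell$, choose a subspace of $\mathbb R^I$ of dimension $K+\ell-1$ orthogonal to $(p_{k-1})_I$ and to all $(A_*^{\mathsf T}z)_I$. Projecting $(A_k^{\mathsf T}v)_I$ onto it defines a Gaussian matrix of size $(K+\ell-1)\times K$.

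Let $Y$ be the least singular value among all these matrices. By (G1),
$$\mathbb P(Y\le\eta)\le2^N(e\eta N/\ell)^\ell\le(C\eta)^\ell .$$
By construction $\rho_k\ge Y\|v_k\|$. Hence $Y_k=Y/\|A_k\|$ satisfies the first inequality and both probability estimates. Finally, $\rho_{k-1}\le\rho_k+r_k\le(1+1/Y_k)\rho_k$. ∎

Next, clearing a new market requires a move at least comparable to the spread.

**Lemma 5.** *There is $\delta_0(\beta)>0$ with the following property. Given $\mathcal F_{k-1}$, outside an event of probability $o(1)$, if seasons $k-1$ and $k$ are both $\delta_0$-clearing, then*
$$\text{(i)}\ \ \|m_k\|^2\le1-c_1,\qquad\text{(ii)}\ \ \|z_k\|\le Cr_k,\qquad\text{(iii)}\ \ r_k\ge c\rho_{k-1}.$$

*Proof.* We may assume $\|A_k\|\le2$. Put $u=m_k-m_{k-1}$ and $\Delta=p_k-p_{k-1}$. The two clearing conditions give $\|A_*u\|\le2\delta_0$.

(i) If $\|m_k\|^2>1-c_1$, then $m_k$ is within $\sqrt{c_1}$ of some $s\in\{\pm1\}^N$. Hence $b_k$ is within $\delta_0+2\sqrt{c_1}$ of one of the $2^N$ points $-A_ks$. By (G2) this has probability $o(1)$ when $c_1$ and $\delta_0$ are small.

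(ii) Let $I_0=\{i:|u_i|\ge\eta\}$. Suppose that $I_0$ is contained in a set $I$ of size $P_*+2\ell$. By (5), $u$ is then within $C(\eta+\delta_0)$ of $V_I$. So $b_k$ is within $C(\eta+\delta_0)$ of the affine space $-A_k(m_{k-1}+V_I)$, which has codimension at least $K/2$. For a small constant $\eta$ and $\delta_0\le\eta$, (G2) and a union bound over $I$ show that this has probability $o(1)$. We may therefore assume $|I_0|>P_*+2\ell$.

Since $u_i\Delta_i\ge0$ for every $i$,
$$\eta\sum_{i\in I_0}|\Delta_i|\le\langle u,\Delta\rangle\le N\,(2\delta_0\|z_k\|+2r_k).$$
Remove from $I_0$ the $\ell$ indices with the largest $|\Delta_i|$. On the remaining set, $|\Delta_i|\le C(\delta_0\|z_k\|+r_k)$. Applying (4) to this set and using (3), we get $\eta_0\|z_k\|\le C(\delta_0\|z_k\|+r_k)$. For small $\delta_0$ this proves (ii).

It follows that $\|\Delta\|\le Cr_k$. Since $\|\Delta\|\ge\|u\|\ge c$, we also have $r_k\ge c$.

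(iii) Let $I$ consist of the $P+\ell$ indices with the smallest $|p_{k-1,i}|$. This set is $\mathcal F_{k-1}$-measurable, and $\dim V_I=K+\ell$. Let $m^\perp$ be the component of $m_{k-1}$ orthogonal to $V_I$. Let $\hat A$ be the restriction of $A_k$ to $V_I$, and put $\hat b=b_k+A_km^\perp$.

The vector $\hat b$ is independent of $\hat A$ and has independent Gaussian entries of variance at least one. The shortest solution $w\in V_I$ of $\hat Aw=-\hat b$ has
$$\|w\|^2=\frac1N\,\hat b^{\mathsf T}(\hat A\hat A^{\mathsf T})^{-1}\hat b\ \overset{\text{law}}=\ \frac{|\hat b|^2}{\chi^2_{\ell+1}} .$$
Thus, with probability $1-o(1)$, every solution has $\|w\|^2\ge3$. By (G1), we may also assume $\sigma_{\min}(\hat A)\ge c$.

Suppose $\|u_{I^c}\|\le\eta'$. By (5), $m_k$ is within $C(\eta'+\delta_0)$ of $m^\perp+w'$ for some $w'\in V_I$. Then $\|w'\|\le1+C(\eta'+\delta_0)$ and $\|\hat Aw'+\hat b\|\le C(\eta'+\delta_0)$. Correcting $w'$ gives an exact solution of norm at most $1+C(\eta'+\delta_0)$. This is impossible when $\eta'$ and $\delta_0$ are small constants, so $\|u_{I^c}\|>\eta'$.

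Outside $I$ we have $|p_{k-1,i}|\ge a:=\rho_{k-1}-1$. Distinguishing the cases $|\Delta_i|>a/2$ and $|\Delta_i|\le a/2$ gives $|u_i|\le4|\Delta_i|/a+2e^{-a}$ there. Hence $\eta'<Cr_k/a+2e^{-a}$, so either $a\le C$ or $r_k\ge ca$. Together with $r_k\ge c$, this proves (iii). ∎

## 4. Entropy balance for two bundles: growth of the spread

The main step is to show that a market which keeps clearing soon needs a move much larger than the initial spread.

**Proposition 6.** *For every $L\ge1$ there are an integer $M$ and a number $\delta>0$, depending only on $\beta$ and $L$, such that for all $k\ge1$*
$$\mathbb P\big(\text{seasons }k,\dots,k+M\text{ are $\delta$-clearing, and }r_j\le L\rho_k\text{ for }k<j\le k+M\ \big|\ \mathcal F_k\big)=o(1).$$

### 4.1 Entropy and conditioning

Write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $D$ for relative entropy. The entropy of a vector lying in a given subspace is computed in that subspace. Let $U,V$ be square-integrable vectors of dimension at most $N$, and let $Z$ be an independent standard Gaussian vector. Then
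$$|h(U+\sigma Z)-h(V+\sigma Z)|\le\frac N\sigma\big(\mathbb E\|U-V\|^2\big)^{1/2},\tag{6}$$
$$h(F(U)+\sigma Z)\le h(U+\sigma Z)\quad\text{for every 1-Lipschitz }F:\mathbb R^N\to\mathbb R^N.\tag{7}$$

For (6), interpolate linearly from $U$ to $V$. The derivative of the entropy is $-\mathbb E\langle V-U,\nabla\log f\rangle$, where $f$ is the density of the smoothed interpolant, and the Fisher information of $f$ is at most $N/\sigma^2$ (compare [16]). Inequality (7) is [13, Theorem 1.7]. Both also hold for conditional entropies.

We shall work under $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$, where $\mathbb P(\mathcal E)\ge N^{-1/2}$. By the Cauchy–Schwarz inequality, $|\mathbb E_{\mathbb Q}X|\le N^{1/4}(\mathbb E_{\mathbb P}X^2)^{1/2}$. If under $\mathbb P$ a variable $V$ has law $\nu$ and is independent of $U$, then
$$I_{\mathbb Q}(U;V)+D(\mathbb Q_V\|\nu)=D(\mathbb Q_{U,V}\|\mathbb Q_U\otimes\nu)\le D(\mathbb Q\|\mathbb P)\le\log N.\tag{8}$$

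Let $\gamma$ be the Gaussian law of $A_k$. Under $\gamma$, $\log\det AA^{\mathsf T}$ is a sum of independent variables $\log(\chi^2_{N-j}/N)$, $0\le j<K$, and its variance is bounded. So any two matrices $A,A'$ of law $\gamma$ under $\mathbb P$ satisfy
$$\mathbb E_{\mathbb Q}\log\det AA^{\mathsf T}-\mathbb E_{\mathbb Q}\log\det A'A'^{\mathsf T}=o(N).\tag{9}$$

### 4.2 Exchanging old sellers for new ones

Fix a convex function $G:\mathbb R^N\to\mathbb R$. Every $y$ decomposes uniquely as $y=\mathsf x(y)+\mathsf m(y)$ with $\mathsf m(y)\in\partial G(\mathsf x(y))$. Both maps are 1-Lipschitz. The map $\mathsf m$ is the gradient of the Moreau envelope of $G$, so almost everywhere its derivative is symmetric with spectrum in $[0,1]$. For $0<\tau<1/2$ put
$$\mathsf x_\tau(y)=(1-2\tau)\mathsf x(y)+\tau y,\qquad \mathsf m_\tau(y)=(1-2\tau)\mathsf m(y)+\tau y.$$
For a $K\times N$ matrix $A$ whose row space has projection $\Pi$, define
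$$\Phi_A=\Pi^\perp\mathsf x+\Pi\,\mathsf m,\qquad \Phi_{A,\tau}=\Pi^\perp\mathsf x_\tau+\Pi\,\mathsf m_\tau=(1-2\tau)\Phi_A+\tau\,\mathrm{id}.$$
The map $\Phi_A$ will record the part of the preferences that the sellers $A$ cannot change, together with the demand they receive.

For the increments between any two points,
$$\langle\Delta\Phi_A,\Delta y\rangle=|\Delta\Phi_A|^2+\langle\Delta\mathsf x,\Delta\mathsf m\rangle\ge|\Delta\Phi_A|^2 .$$
So $\Phi_A$ is monotone and 1-Lipschitz. It follows that $\Phi_{A,\tau}$ is a bi-Lipschitz bijection of $\mathbb R^N$, with a $1/\tau$-Lipschitz inverse [11]. It also follows that
$$\Phi_{A,\tau}(y)\longmapsto(1-2\tau)\Phi_A(y)\quad\text{is 1-Lipschitz.}\tag{10}$$

**Lemma 7.** *Under $\mathbb P$, let $A,A'$ have law $\gamma$, with $A'$ independent of $(y,A)$. Suppose that under $\mathbb Q$ the vector $y$ is square-integrable and $h(y\mid A)$ is finite. Then, under $\mathbb Q$,*
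$$h\big(\Phi_{A',\tau}(y)\mid A'\big)\ge h\big(\Phi_{A,\tau}(y)\mid A\big)-o(N),$$
*uniformly in $G$, $\tau$ and the law of $y$.*

*Proof.* Let $B=\nabla\mathsf m_\tau(y)$, with $B=1/2$ on the null set where it is undefined. Let $W=B(1-B)^{-1}$, a positive definite matrix. The derivative of $\Phi_{A,\tau}$ is $(\Pi^\perp+\Pi W)(1-B)$. Its determinant is
$$\det(1-B)\,\frac{\det AWA^{\mathsf T}}{\det AA^{\mathsf T}} .$$
Define
$$\Lambda(y,A)=\log\det AWA^{\mathsf T}-\log\int\det\tilde AW\tilde A^{\mathsf T}\,\gamma(d\tilde A).$$
By the change of variables formula and (9), it suffices to prove
$$h(y\mid A')+\mathbb E_{\mathbb Q}\Lambda(y,A')\ge h(y\mid A)+\mathbb E_{\mathbb Q}\Lambda(y,A)-o(N).\tag{11}$$

For every $y$ we have $\int e^{\Lambda(y,\cdot)}d\gamma=1$. The variational formula for relative entropy therefore gives
$$\mathbb E_{\mathbb Q}\Lambda(y,A)\le D(\mathbb Q_{y,A}\|\mathbb Q_y\otimes\gamma)\le I_{\mathbb Q}(y;A)+\log N.$$
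Hence $h(y\mid A)+\mathbb E_{\mathbb Q}\Lambda(y,A)\le h(y)+\log N$.

On the left of (11), $h(y\mid A')\ge h(y)-\log N$ by (8). To bound $\Lambda(y,A')$, condition on $y$ under $\mathbb P$ and diagonalize $W$. By rotation invariance and the Cauchy–Binet formula, $e^{\Lambda(y,A')}$ is a convex combination of variables $X_a$, with weights depending only on $y$. Each $X_a$ is a squared $K\times K$ Gaussian determinant divided by its mean. It thus has the law of a product of independent variables $\chi^2_j/j$, $1\le j\le K$.

The mean and variance of $\log(\chi_j^2/j)$ are $O(1/j)$, so $\log X_a$ has $L^2$ norm at most $C\log N$. By concavity, $\Lambda(y,A')$ is at least the corresponding convex combination of the $\log X_a$. Therefore $\mathbb E_{\mathbb Q}\Lambda(y,A')\ge-CN^{1/4}\log N$, and (11) follows. ∎

### 4.3 Proof of Proposition 6

Condition on $\mathcal F_k$ and relabel seasons $k,\dots,k+M$ as $0,\dots,M$. We may assume that season $0$ is $\delta$-clearing. We take $\delta\le\delta_0$ and write $\rho=\rho_0$.

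Let $\mathcal E$ be the event of the proposition, intersected with the following conditions for $1\le j\le M$:

- the conclusions of Lemma 5 hold;
- the singular values of $A_j$ lie in $[1/4,2]$;
- $|b_j|^2\ge K-N^{2/3}$ and $|A_jm_{j-1}|^2\le K\|m_{j-1}\|^2+N^{2/3}$.

These conditions remove probability $o(1)$. We suppose that $\mathbb P(\mathcal E)\ge N^{-1/2}$ and derive a contradiction for large $N$. Entropies and expectations are now taken under $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$.

Put $x_j=\rho^{-1}\sum_{i=1}^jA_i^{\mathsf T}v_i$ and $\zeta_j=\sum_{i=1}^jz_i$, so that $p_j=p_0+\rho x_j+A_*^{\mathsf T}\zeta_j$. On $\mathcal E$, for $1\le j\le M$,
$$\|x_j\|\le ML,\qquad\|\zeta_j\|\le CML\rho,\qquad\|x_1\|\ge c,\qquad\|m_j\|^2\le1-c_1 .\tag{12}$$
Let $Z$ be an independent standard Gaussian vector in $\mathbb R^N$. We follow the entropy
$$\mathcal S_j(\sigma)=h\big(\Pi_j^\perp(x_j+\sigma Z)\mid A_j\big),\qquad0<\sigma<1 .$$
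Note the conservation law $\Pi_j^\perp x_j=\Pi_j^\perp x_{j-1}$. By (12) and the Gaussian upper bound on entropy,
$$\mathcal S_M(\sigma)\le N\log(CML).\tag{13}$$

**Step 1: the initial entropy.** We claim that for each fixed $\sigma$,
$$\mathcal S_2(\sigma)\ge-C_1N-o(N),\tag{14}$$
where $C_1$ does not depend on $\sigma$, $M$ or $L$.

Let $N'=N-K$. Let $\nu$ be the law of $x_1$ under $\mathbb P$, restricted to $\{\|x_1\|\ge c\}$. Since $x_1$ lies in the row space of $A_1$,
$$\nu\{x:\|x-u\|\le a\}\le(Ca)^{N'}\qquad\text{for all }u\text{ and }a>0.\tag{15}$$
Indeed, this is trivial for $a\ge c/2$. For smaller $a$, the event requires $\|u\|\ge c/2$ and $\|\Pi_1^\perp u\|\le a$, and (G3) applies.

Under $\gamma\otimes\nu\otimes\nu$, (G3) bounds the measure of $\{\|\Pi^\perp(x-x')\|\le a\}$ by
$$\iint\min\Big\{1,\Big(\frac{2a}{\|x-x'\|}\Big)^{N'}\Big\}\,\nu(dx)\nu(dx')\le(Ca)^{N'}\Big(3+\log_2^+\frac1a\Big).\tag{16}$$
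Here we split the distances between $a$ and $1$ into dyadic shells and used (15) on each.

Let $f(A,\cdot)$ be the density obtained by projecting $\nu$ onto $\ker A$ and convolving with the Gaussian of variance $\sigma^2$. Then
$$\iint f^2\,dw\,d\gamma=(4\pi\sigma^2)^{-N'/2}\iiint e^{-N\|\Pi^\perp(x-x')\|^2/4\sigma^2}\,d\gamma\,d\nu\,d\nu .$$
Divide the range of $\|\Pi^\perp(x-x')\|$ into intervals of length $\sigma$. By (16), the right side is at most
$$C^N\Big(3+\log_2\frac1\sigma\Big)\sum_{i\ge0}(i+1)^Ne^{-Ni^2/4}\le (C')^N\Big(3+\log_2\frac1\sigma\Big).$$

Under $\mathbb Q$, the pair $(A_2,\Pi_2^\perp(x_1+\sigma Z))$ has a density $g\le\sqrt N f$ with respect to $\gamma(dA)\,dw$. By Jensen's inequality,
$$\mathcal S_2(\sigma)=-\mathbb E\log g+D(\mathbb Q_{A_2}\|\gamma)\ge-\log\iint g^2\,dw\,d\gamma.$$
This proves (14).

**Step 2: eliminating the permanent sellers.** Let $\Psi(p)=\sum_i\log\cosh p_i$, and let $\Psi^*$ be its convex conjugate on $[-1,1]^N$. We apply Section 4.2 to the $\mathcal F_0$-measurable convex function
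$$G(x)=\frac1\rho\max\big\{\langle m,p_0+\rho x\rangle-\Psi^*(m):\ m\in[-1,1]^N,\ \|A_*m+b_*\|\le\delta\big\}.$$
The constraint set is nonempty because it contains $m_0$. On $\mathcal E$ it also contains $m_j$.

The vector $m_j$ maximizes $\langle m,p_j\rangle-\Psi^*(m)$. Replacing $p_j$ by $p_0+\rho x_j$ changes this objective by $-\langle A_*m,\zeta_j\rangle$, which varies by at most $2\delta N\|\zeta_j\|$ over the constraint set. So, by (12),
$$G(x)\ge G(x_j)+\langle m_j,x-x_j\rangle-CML\delta N\qquad\text{for all }x .$$
Put $y_j=x_j+m_j$. Take $x=\mathsf x(y_j)$, and add the subgradient inequality at $\mathsf x(y_j)$ evaluated at $x_j$. This gives, on $\mathcal E$,
$$\|\mathsf x(y_j)-x_j\|=\|\mathsf m(y_j)-m_j\|\le\varepsilon:=C\sqrt{ML\delta}.\tag{17}$$

**Step 3: each season produces entropy.** Let $c_2=\beta c_1/8$. We claim that if $\sigma\le\sigma_*(\beta,M,L)$ and $\delta\le\delta_*(\beta,M,L,\sigma)$, then for large $N$ and $1\le j<M$,
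$$\mathcal S_{j+1}(\sigma^{1/3})\ge\mathcal S_j(\sigma)+c_2N .\tag{18}$$

Write $A=A_j$ and $A'=A_{j+1}$, with projections $\Pi$ and $\Pi'$, and put $\tau=\sqrt\sigma$. With $A^+=A^{\mathsf T}(AA^{\mathsf T})^{-1}$, define
$$X=\Pi^\perp x_{j-1}-A^+b_j .$$
We have $\Pi m_j=A^+Am_j$ and $\|Am_j+b_j\|\le\delta$. The conservation law and (17) therefore give $\|\Phi_A(y_j)-X\|\le C\varepsilon$ on $\mathcal E$.

We first count the entropy that enters. Under $\mathbb P$, $b_j$ is a standard Gaussian vector independent of $(x_{j-1},A)$. By (8) and the lower bound on $|b_j|^2$,
$$h(b_j\mid x_{j-1},A)\ge\frac K2\log2\pi+\frac12\mathbb E|b_j|^2-\log N\ge\frac K2\log2\pi e-o(N).$$
Apply the chain rule to the two orthogonal components of $X+\sigma Z$, and condition the row-space component further on $(x_{j-1},Z)$. This gives
$$h(X+\sigma Z\mid A)\ge\mathcal S_j(\sigma)+\frac K2\log2\pi e-\frac12\mathbb E\log\det AA^{\mathsf T}-o(N).\tag{19}$$

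Next we pass to the new sellers. Define $\tilde y$ by
$$\Phi_{A,\tau}(\tilde y)=\Phi_{A,\tau}(y_j)+\sigma Z .$$
Then $|\tilde y-y_j|\le\sigma|Z|/\tau=\tau|Z|$, and $h(\tilde y\mid A)$ is finite. Under $\mathbb P$, the pair $(\tilde y,A)$ is independent of $A'$. We use in turn Lemma 7, then (7) with (10), then rescaling and the fact that independent noise increases entropy, and finally (6):
$$\begin{aligned}h\big(\Phi_{A',\tau}(\tilde y)\mid A'\big)+o(N)&\ge h\big(\Phi_{A,\tau}(y_j)+\sigma Z\mid A\big)\\&\ge h\big((1-2\tau)\Phi_A(y_j)+\sigma Z\mid A\big)\\&\ge h\big(\Phi_A(y_j)+\sigma Z\mid A\big)+N\log(1-2\tau)\\&\ge h(X+\sigma Z\mid A)+N\log(1-2\tau)-CN\varepsilon/\sigma .\end{aligned}\tag{20}$$

Finally we count the entropy that can leave. Put $\tilde x=\mathsf x_\tau(\tilde y)$ and $\tilde m=\mathsf m_\tau(\tilde y)$. By (12) and (17), the root mean squares of $\|\tilde x-x_j\|$ and $\|\tilde m-m_j\|$ are at most $\varepsilon':=C(ML\tau+\varepsilon)$. By subadditivity,
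$$h\big(\Phi_{A',\tau}(\tilde y)\mid A'\big)\le h(\Pi'^\perp\tilde x\mid A')+h(\Pi'\tilde m\mid A').\tag{21}$$

In the first term, add fresh Gaussian noise of standard deviation $\sigma^{1/3}$. By (6) and the conservation law,
$$h(\Pi'^\perp\tilde x\mid A')\le\mathcal S_{j+1}(\sigma^{1/3})+N\varepsilon'\sigma^{-1/3}.\tag{22}$$

For the second term, on $\mathcal E$ we have $|A'm_j|^2\le K(1-c_1)+N^{2/3}$ and $\|A'\|\le2$. So $\mathbb E|A'\tilde m|^2\le K(1-c_1/2)$ when $\varepsilon'$ is small and $N$ is large. The Gaussian upper bound on entropy gives
$$h(\Pi'\tilde m\mid A')\le\frac K2\log\big[2\pi e\,(1-c_1/2)\big]-\frac12\mathbb E\log\det A'A'^{\mathsf T}.\tag{23}$$

Combine (19)–(23). The determinants cancel by (9), leaving
$$\mathcal S_{j+1}(\sigma^{1/3})-\mathcal S_j(\sigma)\ge\frac{Kc_1}4-N\Big[CML\sigma^{1/6}+\frac{C\varepsilon}\sigma-\log(1-2\sqrt\sigma)\Big]-o(N).$$
Taking $\sigma$ small and then $\delta$ small proves (18).

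**Step 4: the contradiction.** Choose $M$ so that $(M-2)c_2>C_1+\log(CML)+1$, with $C$ as in (13). Put $\sigma_M=\sigma_*$ and $\sigma_j=\sigma_{j+1}^3$. Choose $\delta$ small enough for all of $\sigma_2,\dots,\sigma_{M-1}$. By (14) and (18),
$$\mathcal S_M(\sigma_M)\ge\big[(M-2)c_2-C_1\big]N-o(N).$$
For large $N$ this contradicts (13). ∎

## 5. Long-time behavior and comparison with consumers who forget

**Proof of Theorem 1.** We first argue conditionally on regular permanent sellers. Take $L=e/c_0$, with $c_0$ from Lemma 4, and take $M,\delta$ from Proposition 6. Let $f$ be the expected fraction of the first $J$ seasons that are not $\delta$-clearing.

Set $k_0=1$. Let $k_{a+1}$ be the first $j\in(k_a,k_a+M]$ with $r_j>L\rho_{k_a}$, or $k_a+M$ if there is none. Call episode $a$ a *success* if such a $j$ exists and $Y_{k_{a+1}}\ge c_0$.

By Lemma 4, a success raises $\log\rho$ by at least $1$. In any episode, $\log\rho$ falls by at most $\sum_{j=k_a+1}^{k_a+M}\log(1+1/Y_j)$, which has $L^2$ norm at most $CM$. If $f_a$ is the probability of failure, the Cauchy–Schwarz inequality gives
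$$\mathbb E\big[\log\rho_{k_{a+1}}-\log\rho_{k_a}\big]\ge1-f_a-CM\sqrt{f_a}.\tag{24}$$

By Proposition 6 and Lemma 4, $f_a$ is at most $o(1)$ plus the probability that some season in $[k_a,k_{a+1}]$ is not $\delta$-clearing. The first $a_*=\lfloor(J-1)/M\rfloor$ episodes end by season $J$, and $a_*\ge J/2M$ for large $J$. Each season belongs to at most two of these intervals. The average of the $f_a$ over $a<a_*$ is therefore at most $4Mf+o(1)$.

Sum (24), using the concavity of the square root and $\rho\ge1$. We find $f_*(\beta)>0$ such that, for large $N$,
$$f\le f_*\quad\Longrightarrow\quad\mathbb E\log\rho_{k_{a_*}}\ge\frac{J}{4M}.$$
On the other hand,
$$\rho_{k_{a_*}}\le1+\|p(0)\|+\sum_{k\le J}r_k\le(1+\|p(0)\|)\Big(1+\sum_{k\le J}\|A_k\|\Big)(1+\Gamma\mathcal P_J).$$
The expected logarithm of the middle factor is at most $\log(1+2J)$. So $f\le f_*$ implies the second alternative for $J\ge J_0$.

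Now suppose $f>f_*$. Let $E_{k,j}$ be the event that season $k$ lasts at least $j$ days and that, after its $j$th day, $\|A\tanh p+b\|>\delta$ for that season's sellers. The coin tossed after that day is independent of $E_{k,j}$. Hence season $k$ fails to be $\delta$-clearing with probability $T^{-1}\sum_j\mathbb P(E_{k,j})$. Its expected number of days with $\|\hat d\|>\delta$ is at least $(1-T^{-1})\sum_j\mathbb P(E_{k,j})$. It follows that
$$\hat H_J\ge\delta^2f\,\frac{T-1}T\ge\frac{\delta^2f_*}2 .$$

Thus one alternative holds for each regular realization of the permanent sellers. One of the two then holds on a set of realizations of probability at least $1/4$. Both quantities are nonnegative, so averaging proves the dichotomy. The last assertion follows from Jensen's inequality. ∎

**Proof of Theorem 2.** In a given season put $\Theta=\|A\|+\|b\|$. This variable bounds $\|d\|$ and $\|\hat d\|$, is independent of the season's length, and satisfies $\mathbb E\Theta^4\le C$. Hence $\mathbb E\,\mathcal P_J\le CJT$, and Theorem 1 gives $\liminf_J\hat H_J\ge c$.

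Within season $k$ write $p=p_{k-1}-A^{\mathsf T}w$, where $w$ starts at $0$ and increases by $\Gamma d(t)$ each day. The convex function
$$F(w)=\Psi(p_{k-1}-A^{\mathsf T}w)-\langle b,w\rangle$$
has gradient $-\hat d$, and this gradient is $\Theta^2$-Lipschitz. So
$$F(w+\Gamma d)\le F(w)-\Gamma\langle\hat d,d\rangle+\tfrac12N\Gamma^2\Theta^4 .$$
By convexity, the total decrease of $F$ over the season is at most $N\Theta\Gamma T_k\|\bar d_k\|$. Sum over the season and use $\mathbb E[d(t)\mid\text{past}]=\hat d(t)$:
$$\mathbb E\sum_{t\in\text{season }k}\|\hat d(t)\|^2\le\mathbb E\big[\Theta T_k\|\bar d_k\|\big]+C\Gamma T .$$
Summing over $k$ and applying the Cauchy–Schwarz inequality gives $\hat H_J\le C\sqrt{H_J}+C\Gamma$. For $\Gamma\le\Gamma_0(\beta)$ the theorem follows. ∎

**Proof of Proposition 3.** We first check that, with probability $1-o(1)$, some $m\in[-1,1]^N$ solves $Am+b=0$. This says that the kernel of the Gaussian matrix $(A,b/\sqrt N)$ has a nonzero point in the cone generated by the vectors $(m,\sqrt N)$. By [17, Theorem I], it suffices that the statistical dimension of the cone exceed $P$ by much more than $\sqrt N$. That dimension is the mean squared length of the projection of a standard Gaussian vector $g$ onto the cone.

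Project instead onto the ray for which $m_i$ is $g_i/\lambda$ truncated to $[-1,1]$. The dimension is then seen to be at least
$$N\,\frac{(\bar\phi/\lambda)^2}{1+\mathbb Em_1^2}-o(N),\qquad\bar\phi=\mathbb P(|g_1|<\lambda).$$
The critical point of [1] is defined by $n_c\bar\phi=1$ and $\lambda^{-2}=n_c(1+\mathbb Em_1^2)$. For that $\lambda$ the bound equals $N/n_c-o(N)$, which suffices.

When such an $m$ exists and the season starts from $p=0$, we have $F(0)=0$ and $F\ge-N\log2$. By convexity, $\langle w,\hat d\rangle\le F(0)-F(w)\le N\log2$. Given the sellers, after $j$ days we therefore have $\mathbb E\|w\|^2\le j(2\Gamma\log2+\Gamma^2\Theta^2)$.

At the end of the season $w=\Gamma T_k\bar d_k$, and $T_k$ is independent of the daily choices. These seasons thus contribute at most $C(1+1/\Gamma)$ to $\mathbb E[T_k\|\bar d_k\|^2]$. The remaining event contributes $T\cdot o(1)$. ∎

The growth of the preferences is not just an accumulation of random shocks. To see this, replace $\tanh p$ by the unbounded response $m=p$, take $K=P$, and clear each market exactly. Then $p_k=\Pi_k^\perp p_{k-1}-A_k^+b_k$, so
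$$\mathbb E\|p_k\|^2=\Big(1-\frac PN\Big)\mathbb E\|p_{k-1}\|^2+\frac P{N-P-1}.$$
This recursion is stable. Its limit $N/(N-P-1)$ exceeds $1$, though only slightly when $n$ is large. Consumers who choose between two bundles always have $\|m\|^2\le1$, so such a state is out of their reach.

## 6. Conclusions

For logit consumers with two Gaussian bundles and undiscounted scores, efficiency and bounded prices are incompatible in the long run once a fixed fraction of the stalls keeps changing hands. Making the changes rarer does not remove the effect, and neither does a larger fixed number of consumers per seller or a better price rule. With linear prices and slow learning, no threshold $n\ge2$ marks the disappearance of bargains. Proposition 3 locates the cause in the consumers' memory: above $n_c$, the same markets are cleared by consumers who start afresh.

Several questions remain open. The constant $c$ produced by the proof is extremely small, and we have not estimated the true size of $H$. The small-ball estimates use Gaussian quantities, and Theorem 2 needs a small learning rate, so the zero–one bundles and the deterministic choice rule of [1] are not covered. The stalls that change hands are the same in every season.

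The number of bundles also matters to the argument. With $S$ bundles, the part of the demand that consumers cannot influence carries a share $1/S$ of its variance, and the part they can influence carries at most $1-1/S$. The comparison between (19) and (23) needs the first share to dominate, which is guaranteed only for $S=2$. We do not know whether a third bundle restores the efficient phase.
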